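# The Price of Missing Modalities in Federated Learning with Decision-Level Fusion

Claude

*Autonomous unpublished manuscript*

***Abstract*—In multimodal federated learning (MFL), a model that fuses $M$ modalities is often trained by clients that each hold only $k<M$ of them. We determine the worst-case cost of this restriction for binary classification when the model averages unimodal logits bounded by $B$. With unlimited data, the minimax excess risk is governed by $K=k\ln\frac{eM}{M-k}$. It is $\Theta(\min\{1,B/K\})$ for the hinge loss and $\exp(-\Theta(1+k/B+\sqrt{K/B}))$ for the cross-entropy loss. In particular, a single missing modality per client leaves a hinge-loss floor of order $\min\{1,B/(M\ln M)\}$. We also obtain the corresponding laws for every sample size $n$ above a fixed power of $M$. The results assume that $B$ exceeds an absolute constant and that the reference class has log-cardinality at most $n^{1/4}$. The lower bounds cover every training protocol that outputs a fusion model and, for the hinge loss, every predictor. The matching upper bounds assume identically distributed samples and uniformly random modality sets. They come from a new loss-compensation rule, for which no computational efficiency is claimed.**

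***Index Terms*—Multimodal federated learning, missing modalities, modal compensation, decision-level fusion, minimax risk**

## I. Introduction

Edge devices carry different sensors, so the clients of an MFL system rarely observe the same modalities. The system nevertheless trains one model that fuses all of them. A common architecture is decision-level fusion, in which each modality has its own submodel and the resulting logits are averaged. A client can evaluate only the part of this average that belongs to its own sensors.

This creates a difficulty that better communication does not address. The loss is nonlinear in the fused logit, so the losses computed by the clients do not average to the loss of the complete model. The mFedDNP framework of Xie *et al.* [1] responds with modal compensation, which substitutes cached gradients for unavailable ones. Other systems use imputation or distillation. It has been unclear how much of the missing information any such mechanism can recover.

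This paper answers that question in the minimax sense. We allow the server to see everything that the clients have recorded, and we compare its output with the best model under the complete multimodal distribution. The resulting bounds match for every number of missing modalities, up to constant factors for the hinge loss and up to constant factors in the exponent for cross-entropy.

### A. Related Works

The wireless MFL analyses in [1], [2] use decision-level fusion and bound the convergence of a sum of local objectives, each formed from one client's modalities. The benefit of additional modalities for generalization is studied in [3], [4], and risk upper bounds for availability-corrected fusion are given in [5]. These works do not determine the smallest full-modality risk that incomplete clients can reach.

The closest results concern learning with restricted focus of attention [6], also known as limited attribute observation. For linear prediction with the squared loss, a constant number of attributes per example suffices [7], [8]. Analytic losses can be handled if the learner may request a random, unbounded number of noisy copies of each example [9]. Bullins, Hazan and Koren [10] proved that a hard limit on observed attributes causes an error floor for the absolute and hinge losses. They work with Euclidean norm constraints, and their upper and lower bounds on the floor do not match.

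Several of our tools come from other problems. The duality between indistinguishable marginals and approximation, together with its link to secret sharing, is developed for Boolean variables in [11]. The rates $1/k$ and $1/\sqrt{k\ln n}$ arise in estimating a population of coin biases from $k$ tosses per coin [12], [13]. Coordinatewise inversion of random erasures is standard in population recovery [14], and oscillating perturbations are standard in deconvolution lower bounds [15].

### B. Motivations and Contributions

A polynomial of degree $k$ in the fused logit is a sum of terms that each involve at most $k$ modalities. It is therefore natural to expect polynomial approximation of the loss to determine the floor, which would give $B/k$ for the hinge loss. We show that this is the right order when a constant fraction of the modalities is missing, and that it can be beaten when few are missing. Under the assumptions in Section II, our contributions are as follows.

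- We determine the minimax excess risk as a joint function of $k$, $M$, $B$ and $n$. To our knowledge, these are the first matching bounds for the hinge and cross-entropy losses under a hard limit on the observed modalities.
- We construct two distributions that the clients cannot distinguish but that require different models. The floor is positive whenever no client holds all modalities, whatever compensation, imputation or scheduling is used.
- We give a compensation rule that attains the bounds. When few modalities are missing, it uses the spread of the observed logits within a sample to undo the effect of the missing ones. This gains a factor $\ln\frac{eM}{M-k}$ over polynomial approximation for the hinge loss, and that gain is optimal.

### C. Organizations

Section II gives the model and the minimax problem. Section III states the main theorem and its converse part. Section IV develops the compensation rule, and Section V concludes. The proofs are in the Appendix.

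## II. System Model and Learning Mechanism

A sample consists of features $x=(x_1,\dots,x_M)$ and a label $y\in\{-1,1\}$, drawn from an unknown distribution $P$. A *fusion model* is a function
$$f(x)=\frac1M\sum_{i=1}^M v_i(x_i),\tag{1}$$
where each unimodal submodel $v_i$ is bounded and measurable. Its full-modality risk is $\mathcal L_P(f)=\mathbb E\,\ell(yf(x))$. We consider the hinge loss $\ell(u)=(1-u)_+$ and the cross-entropy loss $\ell(u)=\ln(1+e^{-u})$.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ denotes equality up to such factors. We write $\mathrm j=\sqrt{-1}$. For a signed measure $h$, $|h|$ is its variation measure and $\|h\|$ is the total mass of $|h|$.

### A. Learning with Missing Modalities

The clients jointly hold $n$ independent samples from $P$. For each sample they record only $(\mathcal O,x_{\mathcal O},y)$, where $\mathcal O$ is a set of $k$ modalities. These sets are uniformly random, mutually independent and independent of the data. The number of missing modalities is $m=M-k$.

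A *learner* is any randomized map from the $n$ records to a fusion model. Every federated protocol that trains a fusion model from these records is a learner, because its gradients, caches and imputed features are functions of the records.

### B. Problem Formulation

The learner competes with a known finite class $\mathcal V$ of fusion models whose submodels satisfy $|v_i|\le B$. Networks with quantized parameters and bounded outputs form such a class. We make two assumptions, in which $B_0$ and $C_0$ are sufficiently large absolute constants that we do not optimize.

**Assumption 1.** $1\le k\le M-1$ and $B\ge B_0$.

**Assumption 2.** $n\ge M^{C_0}$ and $\ln|\mathcal V|\le n^{1/4}$.

Assumption 2 keeps the ordinary estimation error polynomially small in $n$. The *price of missing modalities* is
$$\mathcal E=\sup_{\mathcal V}\ \inf_{\hat f}\ \sup_P\ \Big\{\mathbb E\,\mathcal L_P(\hat f)-\min_{f\in\mathcal V}\mathcal L_P(f)\Big\}.\tag{2}$$
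The first supremum ranges over all feature spaces and admissible classes, and the infimum ranges over learners.

## III. Minimax Analysis

The answer is expressed through
$$\lambda=\frac{\ln n}{\min\{k,m\}},\qquad \Lambda=\min\Big\{\ln\frac{eM}{m},\ \lambda+\sqrt\lambda\Big\},\qquad K=k\Lambda,\tag{3}$$
and the ratios $\kappa=K/B$ and $\sigma=\min\{k,K\}/B$. Since $1\le\ln(eM/m)\le k+1$, we have
$$1\le K\le k(k+1)\le M^2.\tag{4}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold. For the hinge loss,*
$$c\min\{1,B/K\}\le\mathcal E\le C\min\{1,B/K\}.\tag{5}$$
*For the cross-entropy loss, with $E=\min\{\ln n,\ \sigma+\sqrt\kappa\}$,*
$$c\,e^{-CE}\le\mathcal E\le C\,e^{-cE}.\tag{6}$$

*Proof:* Combine Theorems 2 and 3 below. ∎

Letting $n$ grow gives the error floor. For cross-entropy, note that the zero model ensures $\mathcal E\le\ln2$.

**Corollary 1.** *Let Assumption 1 hold and put $K_\infty=k\ln(eM/m)$. For all sufficiently large $n$, the price is $\Theta(\min\{1,B/K_\infty\})$ for the hinge loss and $\exp(-\Theta(1+k/B+\sqrt{K_\infty/B}))$ for the cross-entropy loss.*

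Table I lists the regimes of (5).

**TABLE I. Price for the hinge loss, before truncation at 1**

| Modalities | Sample size | Order of $B/K$ |
|---|---|---|
| any $k<M$ | $\ln n\le\min\{k,m\}$ | $B\sqrt{m/(kM\ln n)}$ |
| $k\le M/2$ | $\ln n\ge k$ | $B/k$ |
| $k\ge M/2$ | $m\le\ln n\le m\ln(eM/m)$ | $Bm/(M\ln n)$ |
| $k\ge M/2$ | $\ln n\ge m\ln(eM/m)$ | $B/(M\ln(eM/m))$ |

**Remark 1.** The fused local loss in [1] averages the available logits. By the variance formula for sampling without replacement, its bias is at most $B\sqrt{m/(k(M-1))}$. In the first row of Table I, compensation improves on this guarantee by a factor of order $\sqrt{\ln n}$ and no more. For cross-entropy with fixed $B$ and enough data, it replaces a polynomial guarantee by one that is exponentially small in $k$.

The converse rests on the following lemma. It hides an oscillation of a sum from every $k$ of its terms while keeping the sum concentrated.

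**Lemma 1.** *Let $m\le k$, $n\ge M^3$ and $\min\{1,\Lambda\}\le\omega_*\le\Lambda$. Write $S=z_1+\dots+z_M$. There are a frequency $\omega_0\asymp\omega_*$ and a signed measure $h$ on $[-1,1]^M$ of total mass zero such that*
$$\|h\|\le2,\qquad \int\cos(\omega_0S)\,dh\ge\frac14,\qquad \int S^2\,d|h|\le \frac{C}{\omega_*^2}e^{C\Lambda/\omega_*}.\tag{7}$$
*Every marginal of $h$ on at most $k$ coordinates has norm at most $n^{-2}$. These marginals vanish if $\lambda\ge\ln(eM/m)$.*

*Proof:* The construction is in Appendix A. ∎

Placing this oscillation where the loss is curved shifts the best model without noticeably changing what the clients see.

**Theorem 2.** *Under Assumptions 1 and 2, the lower bounds in (5) and (6) hold already for scalar features and a class of two models with affine submodels. They remain valid if each set $\mathcal O$, of size at most $k$, is chosen adaptively before its sample is drawn. The lower bound in (5) also holds for learners that output arbitrary measurable predictors.*

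*Proof:* The argument is in Appendix B. ∎

**Remark 2.** Theorem 2 includes clients with fixed sensor sets. It is consistent with the convergence bound in [1], which concerns the sum of the local objectives rather than the full-modality risk. It is also a worst-case statement. If the modalities are known to be conditionally independent given the label, their separate distributions determine $P$ and there is no floor.

## IV. Problem Transformation and Solution

We now construct a nearly unbiased estimate of the full-modality loss from a single incomplete record.

### A. Problem Transformation

Fix $f\in\mathcal V$ and a sample. Put $z_i=yv_i(x_i)/B\in[-1,1]$ and $S=\sum_iz_i$, so that the margin is $u=BS/M$. Until Theorem 3, expectations of estimators are conditional on $z$.

Both losses have the form $\ell(u)=\mathbb E(T-u)_+$. For the hinge loss $T=1$, and for cross-entropy $T$ is standard logistic. The characteristic function $\chi(\nu)=\mathbb Ee^{\mathrm j\nu T}$ is $e^{\mathrm j\nu}$ and $\pi\nu/\sinh(\pi\nu)$, respectively. The identity $|t|=\frac2\pi\int_0^\infty(1-\cos\nu t)\nu^{-2}d\nu$ gives
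$$\ell(u)=\frac{\mathbb ET-u}{2}+\frac1\pi\int_0^\infty\frac{1-\operatorname{Re}[\overline{\chi(\nu)}e^{\mathrm j\nu u}]}{\nu^2}\,d\nu.\tag{8}$$
It therefore suffices to estimate
$$e^{\mathrm j\nu u}=\prod_{i=1}^M\zeta_i,\qquad \zeta_i=e^{\mathrm j\omega z_i},\qquad \omega=\nu B/M.$$
We split the frequencies at $\nu_1=\sigma/20$ and write $H=\min\{\ln n,k\}$.

### B. Low-Frequency Compensation

At low frequencies we use the erasure-inversion estimator of population recovery [14], truncated to the observation budget. Put $q=\min\{k,m\}$, $s=\max\{q,H\}/2$ and $\beta=(k-s)/M$. The client draws $J\sim\mathrm{Bin}(M,\beta)$. If $J>k$, it sets $Y_\nu=0$. Otherwise it draws a uniform $J$-element subset $\mathcal U\subseteq\mathcal O$ and sets
$$Y_\nu=\prod_{i\in\mathcal U}\Big(1+\frac{\zeta_i-1}{\beta}\Big).\tag{9}$$

**Lemma 2.** *For $0\le\nu\le\nu_1$, we have $\mathbb E|Y_\nu|^2\le n^{1/4}$ and $|\mathbb EY_\nu-e^{\mathrm j\nu u}|\le e^{-H/150}$.*

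*Proof:* The calculation is in Appendix C. ∎

### C. High-Frequency Compensation

Let $\nu>\nu_1$. If $\Lambda<16$, set $Y_\nu=0$. Suppose now that $\Lambda\ge16$.

Multiplying $\prod_i\zeta_i$ by $\bar\zeta_i$ removes modality $i$. We seek a bounded multiplier that is usually close to 1 and whose terms each remove $m$ modalities. Put
$$b=\lfloor e^{\Lambda/16}\rfloor,\qquad D=\lfloor M/b\rfloor,\qquad \eta=\frac{mb}{100D}.$$
Fix $D$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_D$ of $b$ modalities each, and define
$$a_l=\frac1b\sum_{i\in\mathcal B_l}\zeta_i,\qquad p_l=\eta\Big(|a_l|^2-\frac1b\Big)=\frac{\eta}{b^2}\sum_{i\in\mathcal B_l}\bar\zeta_i\sum_{i'\in\mathcal B_l\setminus\{i\}}\zeta_{i'}.\tag{10}$$
Every term of $p_l$ removes one modality. Our multiplier is the formal probability that at least $m$ of $D$ coins with biases $p_l$ succeed. Some biases can be negative, so its boundedness requires proof.

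**Lemma 3.** *Let $p_1,\dots,p_D\in[-\frac14,\frac14]$ satisfy $\sum_l(-p_l)_+\le m/100$, and put $\mu=\sum_lp_l$. Let $G$ be the sum of the coefficients of $w^0,\dots,w^{m-1}$ in $\prod_l(1-p_l+p_lw)$. Then $|G|\le Ce^{-\mu/(10m)}$.*

*Proof:* The estimate is derived in Appendix D. ∎

Let $I$ be the client's set of missing modalities. If its elements do not lie in $m$ distinct blocks, set $Y_\nu=0$. Otherwise let $l(i)$ be the block containing $i$, let $\mathcal J=\{l(i):i\in I\}$, and set
$$Y_\nu=\binom Mm\prod_{i\notin I}\zeta_i\ \prod_{i\in I}\Big(\frac{\eta}{b^2}\sum_{i'\in\mathcal B_{l(i)}\setminus\{i\}}\zeta_{i'}\Big)\prod_{\substack{l\notin\mathcal J\\ l<\max\mathcal J}}(1-p_l).\tag{11}$$
This expression involves only observed modalities.

**Lemma 4.** *For $\nu>\nu_1$, we have $|Y_\nu|\le n^{1/8}$. For every $z\in[-1,1]^M$ and $R\ge\nu_1$,*
$$\int_R^{2R}|\mathbb EY_\nu-e^{\mathrm j\nu u}|\,d\nu\le CR\,e^{-c\kappa/R}.\tag{12}$$

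*Proof:* The bound is established in Appendix E. ∎

The estimator fails only where the empirical characteristic function of the logits is nearly zero. That function is entire and grows at most exponentially, so such frequencies are rare until $\nu$ reaches order $K/B$. This is the source of the logarithmic gain.

### D. Model Selection

Put $\nu_0=e^{-H/300}/(20B)$, which is at most $\nu_1$, and $\hat u=\frac Bk\sum_{i\in\mathcal O}z_i$. The *compensated loss* $\hat\ell$ is obtained from (8) by three substitutions. Replace $u$ by $\hat u$ in the first term, $e^{\mathrm j\nu u}$ by $1+\mathrm j\nu\hat u$ for $\nu<\nu_0$, and $e^{\mathrm j\nu u}$ by $Y_\nu$ for $\nu\ge\nu_0$.

**Algorithm 1: Learning with the compensated loss**

1. If $B>K$, return $f=0$.
2. For every record and every $f\in\mathcal V$, the client computes $\hat\ell$, using independent randomness for different records.
3. The server forms $g=\lceil8\ln(n|\mathcal V|)\rceil$ disjoint groups of $\lfloor n/g\rfloor$ records and averages $\hat\ell$ within each group.
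4. Return a model in $\mathcal V$ with the smallest median of group averages.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 attains the upper bounds in (5) and (6) for every admissible $\mathcal V$ and every $P$.*

*Proof:* The analysis is in Appendix F. ∎

## V. Conclusion

We determined the worst-case price of training a binary decision-level fusion model when each client holds $k$ of $M$ modalities. Under Assumptions 1 and 2, it is governed by the scale $B/K$ at which the clients can jointly resolve the fused logit. No compensation mechanism removes the resulting floor, and Algorithm 1 attains it in the sense of Theorem 1. The algorithm searches the whole model class. An efficient implementation, an extension to multiclass outputs, and a cross-entropy converse for arbitrary predictors remain open.

## Appendix

### A. Proof of Lemma 1

*Parameters.* Fix a large absolute constant $C_1$ and put $C_2=\sqrt{48C_1}$. For even $r$, let $\rho$ be the law of a sum of $r$ independent uniform variables on $[-1/r,1/r]$. Its characteristic function is $a(\omega)=\operatorname{sinc}^r(\omega/r)\ge0$, where $\operatorname{sinc}t=\sin t/t$. We choose $r$, $\omega_0$ and a width $d$, and write $\alpha=\sup_{|\omega-\omega_0|\le1/d}a(\omega)$.

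If $\Lambda\le1/C_2$, then $\omega_*=\Lambda\ge\sqrt\lambda$. Take $r=2$, $\omega_0=C_2\Lambda$ and $d=2/\omega_0$. Since $\operatorname{sinc}t\le e^{-t^2/6}$ on $[0,\pi]$, we get $\alpha\le e^{-\omega_0^2/48}\le e^{-C_1\lambda}$.

Otherwise $\omega_*\ge1/C_2$. Take $r=2\lceil\omega_*/2\rceil\le2M$, $\omega_0=\pi r$ and $d=e^{C_1\Lambda/r}/r$. On the band defining $\alpha$ we have $|\omega/r-\pi|\le e^{-C_1\Lambda/r}\le1$, so $\alpha\le e^{-C_1\Lambda}$.

In both cases $\omega_0\asymp\omega_*$ and
$$\alpha\le e^{-C_1\min\{\lambda,\ln(eM/m)\}},\qquad \frac1{2M}\le d\le\frac{e^{C_1\Lambda/\omega_*}}{\omega_*}.\tag{13}$$

*A localized oscillation.* Let $z\sim\rho^{\otimes M}$ and $W(t)=\operatorname{sinc}^4(t/(4d))$. Then $W(t)=\mathbb E_\xi e^{\mathrm j\xi t}$ for a symmetric random variable $\xi\in[-1/d,1/d]$. Put $Z=\mathbb EW(S)$.

The density $\psi$ of $S$ is a convolution of symmetric uniform densities. It is therefore symmetric, nonincreasing on $[0,\infty)$ and supported in $[-M,M]$. Since $W\ge0.9$ on $[-d,d]$,
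$$Z\ge0.9\min\{1,d/M\}\ge\frac1{3M^2},\qquad Z\ge d\,\psi(d).$$
It follows that
$$\mathbb E[S^2W(S)]\le d^2Z+\psi(d)\int t^2W(t)\,dt\le Cd^2Z.\tag{14}$$
Moreover, $a\ge0$ gives
$$\mathbb E[W(S)\cos^2(\omega_0S)]=\tfrac12Z+\tfrac12\mathbb E_\xi\,a(2\omega_0+\xi)^M\ge\tfrac12Z.\tag{15}$$

*Removing the visible part.* For $|\omega-\omega_0|\le1/d$, write $a=a(\omega)$ and use the Hoeffding decomposition
$$e^{\mathrm j\omega S}=\sum_{U\subseteq\{1,\dots,M\}}a^{M-|U|}\prod_{i\in U}(e^{\mathrm j\omega z_i}-a).$$
Its terms are orthogonal, with squared norms $a^{2(M-|U|)}(1-a^2)^{|U|}$.

If $\lambda\ge\ln(eM/m)$, let $Q_\omega$ be the sum of the terms with $|U|\le k$. Then $e^{\mathrm j\omega S}-Q_\omega$ has conditional mean zero given any $k$ coordinates. By (13) and $(eM/m)^m\ge eM$,
$$\|Q_\omega\|_2^2=\Pr\{\mathrm{Bin}(M,a^2)\ge m\}\le(eM/m)^m\alpha^{2m}\le(eM)^{1-2C_1}.$$

If $\lambda<\ln(eM/m)$, let $Q_\omega=a^M$. Now $|Q_\omega|\le\alpha^m\le n^{-C_1}$. The conditional mean of $e^{\mathrm j\omega S}-Q_\omega$ given any $k$ coordinates has modulus at most $2n^{-C_1}$.

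In both cases, $Q=\operatorname{Re}\mathbb E_\xi Q_{\omega_0+\xi}$ satisfies $\|Q\|_2\le(eM)^{1-C_1}$. Define
$$dh=Z^{-1}\big(W(S)\cos(\omega_0S)-Q\big)\,d\rho^{\otimes M}.$$
Because $W(S)\cos(\omega_0S)=\operatorname{Re}\mathbb E_\xi e^{\mathrm j(\omega_0+\xi)S}$, this measure has total mass zero. Its $k$-coordinate marginals vanish in the first case and have norm at most $6M^2n^{-C_1}\le n^{-2}$ in the second. For large $C_1$, we have $M^2\|Q\|_2/Z\le\min\{1/4,d^2\}$. Together with (13)–(15), this proves (7). ∎

### B. Proof of Theorem 2

*1) Reductions.* If $k<M/2$, divide the modalities into $2k$ groups of nearly equal size and give all members of a group the same feature. A record then reveals at most $k$ of $2k$ features. Fusion models on the original and grouped systems correspond to each other, and submodels bounded by $B/2$ in the grouped system lift to submodels bounded by $B$. The value of $K$ changes by at most a factor of 2. We may therefore assume $m\le k$, provided our submodels are bounded by $B/2$.

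We may also assume $B\le\max\{K,B_0\}$. Increasing $B$ only enlarges the set of admissible classes, and both claimed lower bounds are of constant order for $B\ge K$.

*2) A signal at some offset.* Let $0<A\le B$ and $\min\{k,K\}/A\le R\le K/A$. Apply Lemma 1 with $\omega_*=RA/k$, and put $u=AS/(400M)$ and $\nu=400M\omega_0/A$. Then
$$|u|\le\frac B{400},\qquad\nu\asymp R,\qquad V:=\int u^2\,d|h|\le\frac C{R^2}e^{CK/(AR)}.\tag{16}$$
Recall that $\ell(u)=\mathbb E(T-u)_+$, with right derivative $\ell'(u)=-\Pr\{T>u\}$. Put $t_0=\mathbb ET$. Since $h$ has total mass zero,
$$\varphi(\theta):=\int\ell'(u+\theta)\,dh=-\int\mathbb E\big[\mathbf 1\{T-u>\theta\}-\mathbf 1\{t_0>\theta\}\big]\,dh.$$
Hence $\int\varphi(\theta)e^{\mathrm j\nu\theta}d\theta=-\frac{\chi(\nu)}{\mathrm j\nu}\int e^{-\mathrm j\nu u}dh$. The difference of indicators vanishes unless $\theta$ lies between $t_0$ and $T-u$. Using (7) and $(|t|-\tau)_+\le t^2/\tau$, we obtain, for every $\tau>0$,
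$$\int|\varphi|\,d\theta\ge\gamma:=\frac{|\chi(\nu)|}{4\nu},\qquad\int_{|\theta-t_0|>\tau}|\varphi|\,d\theta\le\frac{2\operatorname{Var}T+V}{\tau}.\tag{17}$$

*3) Two distributions.* Given an offset $\theta$, set $x_i=\theta+Az_i/400$ and regard $h$ as a measure on $x$. Let $f_0(x)=\frac1M\sum_ix_i$, which equals $\theta+u$ on the support of $h$. Take $\mathcal V=\{f_0-t,f_0+t\}$ with $0<t\le1$. All features used below lie in $[-B/4,B/4]$, so the submodels $x_i\pm t$ are bounded by $B/2$.

For a nonnegative measure $N$ on labeled samples, to be chosen, put
$$\bar P=|h|\otimes\delta_{+1}+N,\qquad \bar Z=\|\bar P\|\ge\tfrac14,\qquad P_\pm=\frac{\bar P\pm h\otimes\delta_{+1}}{\bar Z}.$$
Both $P_\pm$ are probability measures. Write $\bar{\mathcal L}(f)=\int\ell(yf)\,d\bar P$, and suppose that $\bar{\mathcal L}(f)\ge\bar{\mathcal L}(f_0)-\varepsilon_0$ for every allowed output $f$. Define
$$\ell_t(v)=\ell(v+t)+\ell(v-t)-2\ell(v),\qquad \Gamma(\theta)=\int\ell_t(f_0)\,d|h|,\qquad\Gamma'=\int\ell_t(yf_0)\,dN.$$
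Convexity gives $|\ell(v+t)-\ell(v-t)-2t\ell'(v)|\le\ell_t(v)$. Changing the sign of $h$ if needed, assume $\varphi(\theta)\ge0$. Then
$$\bar Z\big[\mathcal L_{P_+}(f_0-t)+\mathcal L_{P_-}(f_0+t)\big]\le2\bar{\mathcal L}(f_0)-2t\varphi(\theta)+2\Gamma(\theta)+\Gamma'.$$
On the other hand, $\bar Z[\mathcal L_{P_+}(f)+\mathcal L_{P_-}(f)]=2\bar{\mathcal L}(f)$. The two excess risks of any allowed output therefore sum to at least $2\Delta$, where
$$\Delta=\frac{t|\varphi(\theta)|-\Gamma(\theta)-\Gamma'-\varepsilon_0}{\bar Z}.\tag{18}$$

We now use Le Cam's two-point method [16]. For any set $\mathcal O$, the laws of one record under $P_+$ and $P_-$ are within total variation distance $4n^{-2}$. Coupling the records one at a time makes the two outputs equal with probability at least $1-4/n$, even for adaptive sets. Each excess risk is at least $-(B+1)$. If $\Delta\ge n^{-1/2}$, one of the expected excess risks is thus at least
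$$\Delta(1-4/n)-4(B+1)/n\ge\Delta/2,\tag{19}$$
where we used $B\le B_0M^2$ and Assumption 2.

*4) Hinge loss.* Take $A=\min\{B,c_0K\}$ for a small absolute constant $c_0$. Put $\varepsilon=A/K$ and $R=1/\varepsilon$. By (16), $V\le C\varepsilon^2$ and $\gamma\ge c\varepsilon$. By (17), there are constants $c_3,C_3$, independent of $c_0$, with
$$\int_{|\theta-1|\le C_3\varepsilon}|\varphi|\,d\theta\ge c_3\varepsilon.$$
Here $\ell_t(v)=(t-|v-1|)_+$, so $\int\Gamma(\theta)\,d\theta\le2t^2$. Take $t=c_3\varepsilon/4$. Averaging over $\theta$ yields an offset with $|\theta-1|\le C_3\varepsilon$ and
$$t|\varphi(\theta)|-\Gamma(\theta)\ge\frac{c_3^2\,\varepsilon}{16C_3}.$$
For small $c_0$, both $t$ and $|\theta-1|$ are at most $1/2$.

Let $N$ be the restriction of $|h|$ to $\{|f_0|\le1\}$, with label $-1$. Then $\bar Z\le4$. On that set the two labels have equal mass, so $f_0$ minimizes the conditional hinge loss. On $\{f_0>1\}$ its loss is zero. On $\{f_0<-1\}$ we have $u<-3/2$, and its loss is at most $u^2$. Thus $\varepsilon_0=V$ is valid for all measurable predictors.

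The integrand of $\Gamma'$ vanishes unless $u<-1$, so $\Gamma'\le V$. For small $c_0$, (18) gives $\Delta\ge c\varepsilon$. By (4), this is at least $cM^{-2}\ge n^{-1/2}$. Now (19) proves the lower bound in (5).

*5) Cross-entropy: choosing the offset.* We first note that $\mathcal E\ge c/n$. Take constant features and labels with logits $\pm n^{-1/2}$, and let $\mathcal V$ consist of these two constants. The two laws of $n$ labels have relative entropy at most $1/2$. The excess risks are nonnegative and, by Pinsker's inequality, sum to at least $c/n$. The two-point method gives the claim.

Now take $A=\min\{B,K\}$ and $R=\max\{\min\{k,K\}/A,\sqrt{K/A}\}$. By (4),
$$1\le R\le1+\sigma+\sqrt\kappa\le1+3k/\sqrt B.\tag{20}$$
It remains to show that $\mathcal E\ge ce^{-CR}$. Since $K/(AR)\le R$ and $\chi(\nu)\ge e^{-\pi\nu}$, we have $V\le e^{CR}$ and $\gamma\ge e^{-C_4R}$ for an absolute constant $C_4$. We may assume $C_4R\le\ln n$, since otherwise the bound $c/n$ suffices.

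We next exclude large offsets. For $|\theta|\ge B/100$, the function $v\mapsto\ell'(\theta+v)+\mathbf 1\{\theta<0\}$ is analytic and bounded by $2e^{-|\theta|/2}$ on the complex disc $|v|\le B/200$. For $l\le k$, the power $u^l$ is an average of functions of at most $k$ coordinates, each bounded by $(B/400)^l$. Hence $|\int u^ldh|\le(B/400)^ln^{-2}$. For $l>k$, this integral is at most $2(B/400)^l$ in modulus. Taylor expansion and Cauchy's estimates give $|\varphi(\theta)|\le4e^{-|\theta|/2}(n^{-2}+2^{-k})$. Therefore
$$\int_{|\theta|\ge B/100}|\varphi|\,d\theta\le16e^{-B/200}(n^{-2}+2^{-k})\le\gamma/4,$$
where the last step uses (20) and a sufficiently large $B_0$.

Apply (17) with $\tau=4(2\operatorname{Var}T+V)/\gamma\le e^{CR}$. We obtain an offset with
$$|\theta|\le\min\{\tau,B/100\},\qquad|\varphi(\theta)|\ge\gamma/(4\tau)\ge e^{-CR}.\tag{21}$$
All features in the support of $h$ now lie in $[-B/80,B/80]$.

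*6) Cross-entropy: making $f_0$ optimal.* Call two signed measures equivalent if all their one-coordinate marginals agree. We claim that, for $x\in[-B/80,B/80]^M$, the point mass $\delta_x$ is equivalent to a signed measure on $\{|f_0|\le1\}$ of norm at most $2|f_0(x)|+3$.

This is immediate if $f_0(x)=0$. Otherwise let $U=\{1,\dots,\lfloor M/2\rfloor\}$ and $L=\lceil|f_0(x)|\rceil$, and put
$$x^{(l)}=x-\frac lL\frac{M}{|U|}f_0(x)\mathbf 1_U,\qquad l=0,\dots,L.$$
Then $f_0(x^{(L)})=0$ and $\delta_x=\delta_{x^{(L)}}+\sum_{l=1}^L(\delta_{x^{(l-1)}}-\delta_{x^{(l)}})$. In the $l$-th difference, replace the coordinates outside $U$ in both points by the common constant that makes $f_0$ vanish at the second point. This preserves equivalence, and the two values of $f_0$ become $f_0(x)/L$ and $0$. All coordinates stay in $[-B/20,B/20]$, and the claim follows.

Integrating this construction shows that the measure $\ell'(f_0)|h|$ is equivalent to a signed measure $\mu=\mu^+-\mu^-$ on $\{|f_0|\le1\}$, with $\|\mu\|\le C(1+|\theta|+\sqrt V)$. Take
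$$N=\frac{\mu^+}{|\ell'(f_0)|}\otimes\delta_{+1}+\frac{\mu^-}{|\ell'(-f_0)|}\otimes\delta_{-1}.$$
The denominators are at least $1/(1+e)$, so $\bar Z\le e^{CR}$. Every one-coordinate marginal of $y\ell'(yf_0)\bar P$ now vanishes. For every fusion model $f$, convexity gives
$$\bar{\mathcal L}(f)\ge\bar{\mathcal L}(f_0)+\int y\ell'(yf_0)(f-f_0)\,d\bar P=\bar{\mathcal L}(f_0).$$
Thus $\varepsilon_0=0$. Since $\ell''\le1/4$, we have $\Gamma(\theta)+\Gamma'\le t^2\bar Z/4$. With $t=|\varphi(\theta)|/\bar Z\le1$, equations (18) and (21) give $\Delta\ge\frac34t^2\ge e^{-CR}$.

If $\Delta\ge n^{-1/2}$, apply (19). Otherwise $\mathcal E\ge c/n\ge c\Delta^2$. In both cases $\mathcal E\ge ce^{-CR}$. Combined with $\mathcal E\ge c/n$ and (20), this proves the lower bound in (6). ∎

### C. Proof of Lemma 2

Let $\xi_1,\dots,\xi_M$ be independent Bernoulli variables with mean $\beta$, and put $\tilde Y=\prod_i(1+(\zeta_i-1)\xi_i/\beta)$. Because $\mathcal O$ is uniform, $Y_\nu$ has the law of $\tilde Y\,\mathbf 1\{\sum_i\xi_i\le k\}$. Also $\mathbb E\tilde Y=e^{\mathrm j\nu u}$.

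We have $s\le k/2$ and $(m+s)k\le(q+s)M\le3sM$. Since $|\zeta_i-1|\le\omega$,
$$\mathbb E|\tilde Y|^2=\prod_i\Big(1+|\zeta_i-1|^2\frac{1-\beta}\beta\Big)\le\exp\Big(M\omega^2\frac{m+s}{k-s}\Big)\le\exp\big(6s(\nu B/k)^2\big).$$
For $\nu\le\nu_1$,
$$\frac{\nu B}k\le\frac{\min\{1,\Lambda\}}{20}\le\frac{\min\{1,\sqrt\lambda\}}{10}\le\frac{\sqrt{H/s}}{10}.$$
Hence $\mathbb E|\tilde Y|^2\le e^{0.06H}\le n^{1/4}$.

The sum $\sum_i\xi_i$ has mean $k-s$ and variance at most $q+s\le3s$. By Bernstein's inequality, it exceeds $k$ with probability at most $e^{-3s/20}$. The Cauchy–Schwarz inequality and $s\ge H/2$ bound the bias by $e^{0.03H-0.075s}\le e^{-H/150}$. ∎

### D. Proof of Lemma 3

Let $\Phi(w)=\prod_l(1+p_l(w-1))$. By the residue theorem,
$$\frac1{2\pi\mathrm j}\oint_{|w|=r}\frac{\Phi(w)}{w^m(1-w)}\,dw=\begin{cases}G,&r<1,\\G-1,&r>1.\end{cases}\tag{22}$$
We have $\sum_l|p_l|\le\mu+m/50$. The inequality $|1+v|^2\le e^{2\operatorname{Re}v+|v|^2}$ gives
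$$\ln|\Phi(w)|\le\mu\operatorname{Re}(w-1)+\tfrac18(\mu+m/50)|w-1|^2.\tag{23}$$

If $\mu\le m/10$, take $r=2$. Then $|\Phi|\le e^{3\sum_l|p_l|}\le e^{0.36m}\le2^m$, so $|G-1|\le2$.

If $\mu\ge10m$, take $r=1/2$. By (23), $|\Phi|\le e^{-0.21\mu}$. Thus $|G|\le2^me^{-0.21\mu}\le e^{-\mu/10}$.

If $m/10<\mu<10m$, take $r=e^\delta$ with $\delta=\pm m^{-1/2}$, choosing the sign so that $\delta(\mu-m)\le0$. For $w=re^{\mathrm j\vartheta}$ with $|\vartheta|\le\pi$, (23) gives
$$\ln|\Phi(w)w^{-m}|\le\mu(r-1)-m\delta+0.15\mu(r-1)^2-0.7\mu r(1-\cos\vartheta)\le C-cm\vartheta^2.$$
Since $|1-w|\ge c/\sqrt m$, the integral in (22) has modulus at most $C\sqrt m\int e^{-cm\vartheta^2}d\vartheta\le C$.

Thus $|G|\le C$ for $\mu<10m$ and $|G|\le e^{-\mu/10}$ otherwise, which proves the lemma. ∎

### E. Proof of Lemma 4

For $R\ge\nu_1$,
$$\kappa/R\le20\max\{1,\Lambda\}.\tag{24}$$
This proves the lemma when $\Lambda<16$, because then $Y_\nu=0$.

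Let $\Lambda\ge16$. By (3), $m\le k$, $m\Lambda\le2\ln n$ and $4\le b^2\le M/m$. Consequently $D\ge M/(2b)\ge m$ and $\eta\le1/50$. Since $-\eta/b\le p_l\le\eta$ and $D\eta/b=m/100$, Lemma 3 applies to (10).

*Size.* The last product in (11) is at most $e^{m/100}$. Therefore
$$|Y_\nu|\le\Big(\frac{eM}m\cdot\frac{m}{100D}\cdot e^{1/100}\Big)^m\le b^m\le n^{1/8}.$$

*Mean.* We use the polynomial identity
$$1-G=\sum_{|\mathcal J|=m}\ \prod_{l\in\mathcal J}p_l\prod_{\substack{l\notin\mathcal J\\l<\max\mathcal J}}(1-p_l).$$
For $p\in[0,1]^D$, it partitions the event of at least $m$ successes according to the first $m$ successes. It therefore holds for all real $p$. Expand each $p_l$ with $l\in\mathcal J$ by (10) and multiply by $\prod_i\zeta_i$. Since the missing set is uniform, comparison with (11) gives
$$\mathbb EY_\nu=e^{\mathrm j\nu u}(1-G).$$

Let $a(\omega)=D^{-1}\sum_la_l$. Jensen's inequality gives $\mu\ge\frac m{100}(b|a(\omega)|^2-1)$. If $|a(\omega)|\ge e^{-\Lambda/100}$, then $b|a(\omega)|^2\ge\frac12e^{\Lambda/25}$. Lemma 3 thus yields
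$$|\mathbb EY_\nu-e^{\mathrm j\nu u}|\le Ce^{-\Lambda}+C\,\mathbf 1\{|a(\omega)|<e^{-\Lambda/100}\}.\tag{25}$$

*Exceptional frequencies.* We use Cartan's minimum-modulus estimate [17, Ch. I, Thm. 11]. Let $F$ be holomorphic on $|w|\le2e\Omega$ with $F(0)=1$, and let $0<\delta\le3e/2$. Outside a union of discs whose radii sum to at most $4\delta\Omega$, every $w$ with $|w|\le\Omega$ satisfies
$$\ln|F(w)|\ge-\Big(2+\ln\frac{3e}{2\delta}\Big)\ln\max_{|w'|=2e\Omega}|F(w')|.$$
The function $a$ is an average of exponentials $e^{\mathrm j\omega z_i}$ with $|z_i|\le1$. It is entire, with $a(0)=1$ and $|a(w)|\le e^{|w|}$. If $\Lambda\ge400e\Omega$, take $\delta=\frac32e^3\exp(-\Lambda/(200e\Omega))$. This gives
$$\operatorname{meas}\{\omega\in[0,\Omega]:|a(\omega)|<e^{-\Lambda/100}\}\le C\Omega e^{-c\Lambda/\Omega}.$$
The same inequality is trivial if $\Lambda<400e\Omega$.

Take $\Omega=2RB/M$. The exceptional values of $\nu$ in $[R,2R]$ then have measure at most $CRe^{-c\kappa/R}$. By (24), also $e^{-\Lambda}\le e^{-\kappa/(20R)}$. Integrating (25) proves (12). ∎

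### F. Proof of Theorem 3

If $B>K$, then $\sigma\le\kappa<1$, and the zero model has risk at most 1. Both bounds follow. Assume from now on that $\kappa\ge1$.

*Bias.* The estimator $\hat u$ is unbiased, and $|e^{\mathrm j\nu u}-1-\mathrm j\nu u|\le\nu^2B^2/2$. Frequencies below $\nu_0$ therefore contribute at most $B^2\nu_0$ to the bias of $\hat\ell$. By Lemma 2, those in $[\nu_0,\nu_1]$ contribute at most $e^{-H/150}/\nu_0$. For both losses, $|\chi|$ is nonincreasing on $[0,\infty)$. Applying Lemma 4 with $R\in\mathcal R=\{\nu_1,2\nu_1,4\nu_1,\dots\}$ gives, uniformly in $z$,
$$|\mathbb E\hat\ell-\ell(u)|\le CBe^{-H/300}+C\sum_{R\in\mathcal R}\frac{|\chi(R)|}{R}e^{-c\kappa/R}.\tag{26}$$

*Estimation error.* The coefficient of $\hat u$ in $\hat\ell$ is $-\frac12-\frac1\pi\int_0^{\nu_0}\nu^{-1}\operatorname{Im}\chi(\nu)\,d\nu$, which has modulus at most 2. By Minkowski's inequality and Lemmas 2 and 4, the unconditional standard deviation of $\hat\ell$ is at most
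$$2B+n^{1/8}/\nu_0\le CBn^{1/8+1/300}.$$
We apply the standard median-of-means argument [18]. Assumption 2 gives $g\le Cn^{1/4}$. By Chebyshev's inequality, each group average is within $CBn^{-1/5}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, the median fails to be this close with probability at most $e^{-g/8}\le1/(n|\mathcal V|)$.

All medians are therefore accurate with probability at least $1-1/n$. On the remaining event, the excess risk is at most $2B$. Since $H\le\ln n$, the expected excess risk is at most a constant times the right-hand side of (26).

*Evaluation.* By (4) and Assumption 2, $K\le Ce^{H/600}$, whether $H=k$ or $H=\ln n$. The first term in (26) is thus at most $C\kappa^{-1}e^{-H/600}$. For each absolute constant $c>0$,
$$\sum_{R\in\mathcal R}R^{-1}e^{-c\kappa/R}\le C/\kappa.\tag{27}$$
For the hinge loss, $|\chi|=1$, and we obtain the bound $C/\kappa=CB/K$.

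For cross-entropy, $|\chi(R)|\le Ce^{-2R}$. For $R\ge\nu_1$,
$$2R+\frac{c\kappa}{2R}\ge\frac{\sigma}{20}+\sqrt{2c\kappa}.$$
Using (27) for the remaining half of the exponent $c\kappa/R$, the sum in (26) is at most $Ce^{-c(\sigma+\sqrt\kappa)}$. Finally, (4) gives $\sigma+\sqrt\kappa\le3k$, so $H\ge E/3$. The expected excess risk is therefore at most $Ce^{-cE}$. ∎
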